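# Complexity analysis of a primal-dual interior-point method for semidefinite optimization in terms of the best barrier of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract** General iteration bounds for semidefinite optimization (SDO) depend on the order $n$ of the matrices or on the number $m$ of constraints. We give a deterministic method whose bound is instead polynomial in the parameter of the best self-concordant barrier of the dual feasible set. Suppose that a strictly feasible primal-dual pair is given, and that the dual feasible set, or a sufficiently close approximation of it, admits a $\nu$-self-concordant barrier. In exact arithmetic, the method reaches duality gap $\varepsilon$ after $\mathcal O(\nu^3L\log^3 n)$ Newton systems. Here $L$ is logarithmic in $1/\varepsilon$ and in the quality of the starting point. The factor $\nu^3$ improves to $\nu^2$ if the barrier is hyperbolic, and to $k^2$ if the problem and its starting point reduce to a Jordan algebra of rank $k$. The method is not given the barrier, its parameter or the algebra. The bounds improve on the known general ones when $\nu$ is below a small power of $\min\{m,n\}$, but not in the worst case. The main idea is to use the barrier term of an exponential kernel function as a matrix weight in the Newton system.

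**Keywords** Semidefinite programming, Kernel functions, Complexity analysis, Self-concordant barriers, Hidden symmetry.

**AMS 2010 subject classifications** 90C22, 90C51

## 1. Introduction

We study the semidefinite optimization problem

$$(P)\qquad \min\{\operatorname{tr}(CX):\ \operatorname{tr}(A_iX)=b_i,\ 1\le i\le m,\ X\succeq0\}$$

together with its dual

$$(D)\qquad \max\Big\{b^Ty:\ S(y):=C-\sum_{i=1}^m y_iA_i\succeq0\Big\}.$$

The data $C,A_i$ are symmetric of order $n\ge2$, and the $A_i$ are linearly independent. We write $\mathcal F$ for the feasible set of $(D)$.

Interior-point methods (IPMs) based on kernel functions [4, 22] solve this pair with large updates of the barrier parameter. Bounibane and Chalekh [6] use the kernel

$$\psi_r(z)=\frac{z^2-1}{2}-\int_1^z r^{1/w-1}\,dw,\qquad r\ge e, \tag{1}$$

whose case $r=e$ appears in [4], and report the bound $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$. Their third test problem consists of $m$ copies of one problem of order two, and the bound does not notice this. The same happens whenever $n$ is large only because of the way $\mathcal F$ is written. This is not just a defect of the analysis: redundant constraints can force logarithmic-barrier path following to take nearly $\sqrt n$ iterations on a cube of dimension $\mathcal O(\log n)$ [8].

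The intrinsic measure of difficulty in the theory of Nesterov and Nemirovskii [19] is the smallest parameter $\nu$ of a self-concordant barrier for $\mathcal F$. It is $\mathcal O(\min\{m,n\})$ and can be far smaller. However, their method needs the derivatives of that barrier. We ask whether a method that sees only the data $(A_i,b,C)$ can do nearly as well as the best barrier, up to a polynomial.

Earlier work gives partial answers.

- Volumetric and Lee–Sidford barriers replace $n$ by the dimension [2, 18]. The recent matrix barrier of Song and Zhang [24] gives $\widetilde{\mathcal O}(\sqrt m)$ iterations per digit of accuracy for SDO.
- For linear optimization, the method of [1] competes with other path-following methods, at the price of a factor polynomial in $n$.
- Exact symmetry can be computed and removed in advance [23]. Standard search directions preserve group symmetry [15], but their bounds still involve $n$.

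We answer the question affirmatively. Let $(X^0,y^0)$ be strictly feasible, and put

$$S^0=S(y^0),\qquad g_0=\operatorname{tr}(X^0S^0),\qquad \kappa=\frac{g_0}{\lambda_{\min}(X^0S^0)},\qquad L=\log\frac{4\kappa g_0}{\varepsilon},$$

where $0<\varepsilon\le g_0$. If $X^0S^0=I$, then $L=\mathcal O(\log\frac{2n}\varepsilon)$. If $\mathcal F$ admits a $\nu$-self-concordant barrier, our method reaches duality gap $\varepsilon$ after

$$\mathcal O(\nu^3L\log^3n)$$

Newton systems. If the barrier comes from a hyperbolic polynomial, it needs $\mathcal O(\nu^2L\log^3n)$. It is enough that the barrier exist for a set within relative distance $\varepsilon/(1024g_0)$ of $\mathcal F$. We know of no earlier bound for SDO that is polynomial in $\nu$ and $\log n$ and independent of $m$.

In [6] the kernel determines only the right-hand side of the Newton system. Here its barrier term $e^{1/z-1}$ enters the coefficient matrix. An outer iteration either halves the gap or produces a direction that dominates the sum of the squares of its inner steps. This matrix inequality depends on the description of $\mathcal F$. Giving the steps random signs turns it into a statement about $\mathcal F$ alone, which applies to every barrier at once. The random signs occur only in the analysis.

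Several ingredients are borrowed. The weight update is a matrix multiplicative update [3, 25], and reweighting a least-squares problem where its solution is too large goes back at least to [7]. Matrix-weighted inverse barriers are used in [17]. The moment bound of Lemma 7 follows [21], and the potential is of Karmarkar's type [16]. No estimate from [6] is used.

Section 2 describes the assumption and the algorithm. Section 3 studies the weighted kernel, and Section 4 proves the iteration bounds. Section 5 contains applications, and Section 6 concludes.

Throughout, $I$ is the identity matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_+=\max\{s,0\}$. We put $a=\log(9n)$. Arithmetic, including spectral decomposition, is exact. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$ [5].

## 2. Preliminaries

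### 2.1. Barriers for the feasible set

For $v=(v_0,w)\in\mathbb R\times\mathbb R^m$ let $\mathcal S(v)=v_0C-\sum_iw_iA_i$, and put

$$K=\{v:\ v_0\ge0,\ \mathcal S(v)\succeq0\},\qquad x^0=(1,y^0).$$

For $u\in\mathbb R^m$ we write $\hat u=(0,u)$.

**Definition 1**
Let $\tau=\varepsilon/(1024g_0)$. The problem *admits the parameter $\nu$* if there is a closed convex set $\mathcal F'$ with

$$\mathcal F'\subseteq\mathcal F\subseteq y^0+(1+\tau)(\mathcal F'-y^0) \tag{2}$$

such that the cone $K'=\operatorname{cl}\{s(1,y):s\ge0,\ y\in\mathcal F'\}$ has a $\nu$-logarithmically homogeneous self-concordant barrier $\Phi$. We call $\Phi$ *hyperbolic* if $\Phi=-\log p$, where $p$ is a hyperbolic polynomial of degree $\nu$ with closed hyperbolicity cone $K'$.

The choice $\mathcal F'=\mathcal F$ is allowed. Any $\nu$-self-concordant barrier for $\mathcal F'$ yields a logarithmically homogeneous one for $K'$ with parameter $\mathcal O(\nu)$ [19, Proposition 5.1.4]. Every problem admits the parameter $n+1$ with a hyperbolic barrier, by taking $p(v)=v_0\det\mathcal S(v)$.

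By (2), we have $K'\subseteq K$, $x^0\in\operatorname{int}K'$, and

$$v+\tau v_0x^0\in K'\qquad\text{for all }v\in K. \tag{3}$$

For $v=(1,y)$, this is the second inclusion in (2). The general case follows by scaling, and by applying it to $v+sx^0$ with $s\downarrow0$.

For $x\in\operatorname{int}K'$ put $\|v\|_x^2=\Phi''(x)[v,v]$. We use three standard properties [19, Chapter 2]:

$$\Phi(sx)=\Phi(x)-\nu\log s,\qquad -\Phi'(x)[x]=\nu, \tag{4}$$

$$\|v\|_x\le1\ \Longrightarrow\ x+v\in K', \tag{5}$$

$$v\in K'\ \Longrightarrow\ \|v\|_x\le-\Phi'(x)[v]. \tag{6}$$

In the hyperbolic case, let $\chi_1(v)\ge\dots\ge\chi_\nu(v)$ be the roots of $\chi\mapsto p(v-\chi x)$. Then [11, 12, 13]

$$-\Phi'(x)[v]=\sum_i\chi_i(v),\qquad \|v\|_x^2=\sum_i\chi_i(v)^2, \tag{7}$$

$$v'-v\in K'\ \Longrightarrow\ \chi_i(v)\le\chi_i(v')\quad\text{for all }i. \tag{8}$$

**Lemma 1**
If $x\in\operatorname{int}K'$ and $v\in K'$, then
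$$\Phi(x+v)\le\Phi(x)-\log\big(1-\Phi'(x)[v]\big)\le\Phi(x).$$

*Proof*
Let $\varphi(s)=-\Phi'(x+sv)[v]$. By (6), $\varphi\ge0$ and $-\varphi'(s)=\|v\|_{x+sv}^2\le\varphi(s)^2$. Hence $\varphi(s)\ge\varphi(0)/(1+s\varphi(0))$. Integrate over $[0,1]$. □

### 2.2. The search direction and the algorithm

Fix a strictly feasible $y$, and put $S=S(y)$ and $x=(1,y)$. Define

$$H(u)=-S^{-1/2}\Big(\sum_iu_iA_i\Big)S^{-1/2},\qquad V(u)=I+H(u).$$

Then $S(y+u)=S^{1/2}V(u)S^{1/2}$. For $s\ge0$,

$$sx+\hat u\in K\iff sI+H(u)\succeq0. \tag{9}$$

Given $\mu>0$ and a weight $W\succ0$, consider

$$f(u)=\operatorname{tr}\big(WV(u)^{-1}\big)-\frac{b^Tu}{\mu}\qquad\text{on}\qquad\Omega=\{u:\|H(u)\|\le\tfrac15\}.$$

At $u\in\Omega$ write $V=V(u)$, $\widetilde W=V^{-1/2}WV^{-1/2}$ and $D_h=V^{-1/2}H(h)V^{-1/2}$ for $h\in\mathbb R^m$. Then

$$f'(u)[h]=-\operatorname{tr}(\widetilde WD_h)-\frac{b^Th}\mu,\qquad f''(u)[d,h]=\operatorname{tr}\big((\widetilde WD_d+D_d\widetilde W)D_h\big).$$

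The Hessian is positive definite, because $W\succ0$ and $H$ is injective. The search direction $d$ solves the Newton system

$$f''(u)[d,h]=-f'(u)[h]\qquad\text{for all }h\in\mathbb R^m. \tag{10}$$

Equation (10) says exactly that the matrix

$$X^+=\mu\,S^{-1/2}V^{-1/2}\big(\widetilde W-\widetilde WD_d-D_d\widetilde W\big)V^{-1/2}S^{-1/2} \tag{11}$$

satisfies $\operatorname{tr}(A_iX^+)=b_i$ for all $i$.

The coefficient matrix of (10) has entries $2\operatorname{tr}(A_iYA_jS(y+u)^{-1})$, where $Y=S^{-1/2}V^{-1}WV^{-1}S^{-1/2}$. This is the form of the usual primal-dual system of [14], so forming and solving it has the usual cost.

**Algorithm 1** (Newton's method with a fixed weight)

```
Input: y, μ, W and an integer T ≥ 1.
u := 0
repeat
    solve (10) for d, and put δ² := f''(u)[d,d]
    if δ² ≤ 1/(4nT), return the matrix X⁺ of (11)
    if ‖H(u+d)‖ ≥ 1/5
        find s in (0,1] with ‖H(u+sd)‖ = 1/5
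        return the vector (u+sd)/2
    u := u+d
```

The main algorithm has two parameters $q,\omega\ge1$, which Theorem 2 will remove. Put

$$\sigma=\frac1{2q+2},\qquad \eta=\frac{\varepsilon}{256g_0},\qquad T=\lceil c_1q\omega a^2\rceil,\qquad c_1=12800\,e^{12}.$$

We have not tried to optimize the constants.

**Algorithm 2** (primal-dual algorithm for SDO)

```
X := X⁰;  y := y⁰
while g := tr(X S(y)) > ε do
    μ := g/16;  B := 0
    for j = 1,...,T do
        W := exp(B)/tr exp(B) + I/(nT)
        call Algorithm 1 with (y, μ, W, T)
        if it returns a matrix X⁺
            X := X⁺, and start the next outer iteration
        if it returns a vector u_j
            B := B + V(u_j)⁻¹ − I
    ū := u_1 + ... + u_T;  γ := bᵀū/μ;  α := 2(a + max{γ,0})
    y := y + σ( ū/α + η(y⁰ − y) )
```

An outer iteration is *primal* if it changes $X$, and *dual* otherwise. After one inner step $e^B=e^{V^{-1}-I}=V-\psi_e'(V)$, where $V=V(u_1)$. Thus the weight accumulates the barrier term of the kernel (1).

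## 3. Properties of the weighted kernel

The results of this section do not use Definition 1.

### 3.1. Newton's method with a fixed weight

**Lemma 2**
If $u,u+h\in\Omega$, then

$$\tfrac13f''(u)[h,h]\le f(u+h)-f(u)-f'(u)[h]\le\tfrac34f''(u)[h,h].$$

*Proof*
Let $D=D_h$. Since $(I+D)^{-1}=I-D+D^2(I+D)^{-1}$, the middle expression equals $\operatorname{tr}(\widetilde WD^2(I+D)^{-1})$. The eigenvalues of $I+D=V^{-1/2}V(u+h)V^{-1/2}$ lie in $[\frac23,\frac32]$. Finally, $f''(u)[h,h]=2\operatorname{tr}(\widetilde WD^2)$. □

**Lemma 3**
Let $\operatorname{tr}W\le2$ and $W\succeq I/(nT)$. Algorithm 1 solves at most $2+\log_{3/2}(2nT)$ Newton systems. It returns either

(a) a strictly feasible solution $X^+$ of $(P)$ with $\operatorname{tr}(X^+S)<8\mu$, or

(b) a vector $u$ with $\|H(u)\|=\frac1{10}$ and

$$\operatorname{tr}\Big(W\big[(I+2H(u))^{-1}-I\big]\Big)\le\frac{2b^Tu}{\mu}. \tag{12}$$

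*Proof*
Let $u^i$ and $\delta_i$ be the successive iterates and decrements, and put $r_i=f(u^i)-\min_\Omega f$. The lower bound in Lemma 2 gives $r_i\le\frac34\delta_i^2$. Call a step full if it does not end the algorithm. For a full step, the upper bound in Lemma 2 gives $r_{i+1}\le r_i-\frac14\delta_i^2$. Hence $r_{i+1}\le\frac23r_i$ and $\delta_i^2\le4r_i$.

If step $0$ is full, then $\delta_0^2=2\operatorname{tr}(WH(d)^2)\le\frac4{25}$, so $r_0\le\frac3{25}$. Therefore a full step $i$ satisfies

$$\frac1{4nT}<\delta_i^2\le\frac{12}{25}\Big(\frac23\Big)^i .$$

This proves the bound on the number of systems.

Suppose that a vector is returned. By Lemma 2,
$$f(u+sd)\le f(u)-s\delta^2+\tfrac34s^2\delta^2\le f(u)\le f(0).$$
For the returned vector $(u+sd)/2$, this is (12).

Suppose that a matrix is returned, and put $M=\widetilde W^{1/2}D_d\widetilde W^{-1/2}$. We have $\|\widetilde W^{1/2}D_d\|_F^2=\delta^2/2$ and $\widetilde W\succeq\frac5{6nT}I$. Thus $\|M\|^2\le\frac3{20}<\frac14$, and

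$$0\prec\widetilde W-\widetilde WD_d-D_d\widetilde W=\widetilde W^{1/2}(I-M-M^T)\widetilde W^{1/2}\preceq2\widetilde W.$$

By (11), $X^+$ is strictly feasible, and $\operatorname{tr}(X^+S)\le2\mu\operatorname{tr}(V^{-1}WV^{-1})\le\frac{25}4\mu$. □

The weights in Algorithm 2 satisfy the assumptions of Lemma 3. Since $\mu=g/16$, a primal iteration at least halves the duality gap.

### 3.2. The accumulated weight

**Lemma 4**
For $|h|\le\frac1{10}$, the number $\ell=(1+h)^{-1}-1$ satisfies

$$\ell\ge-h+\tfrac12h^2,\qquad e^{\ell}\le1+\tfrac12\big[(1+2h)^{-1}-1\big].$$

*Proof*
The first inequality follows from $\ell=-h+h^2/(1+h)$. For the second, $|\ell|\le\frac19$ gives $e^\ell\le1+\ell+\frac12e^{1/9}\ell^2$. On the other hand,

$$\tfrac12\big[(1+2h)^{-1}-1\big]=\ell+\frac{1+h}{1+2h}\,\ell^2\ge\ell+\tfrac{11}{12}\ell^2 .$$

Since $\frac12e^{1/9}<\frac{11}{12}$, the claim follows. □

**Lemma 5**
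In a dual iteration, put $Q=\sum_{j=1}^TH(u_j)^2$. Then

$$\tfrac12Q\preceq(a+\gamma)I+H(\bar u), \tag{13}$$

and $\gamma\ge-\frac{16}{15}a$.

*Proof*
Let $B_j$ be the value of $B$ after $j$ inner steps, and put $N_j=(I+2H(u_j))^{-1}-I$. Since $N_j\succeq-\frac16I$, inequality (12) gives

$$\frac{\operatorname{tr}(e^{B_{j-1}}N_j)}{\operatorname{tr}e^{B_{j-1}}}\le\frac{2b^Tu_j}\mu+\frac1{6T}.$$

By the Golden–Thompson inequality and Lemma 4,

$$\operatorname{tr}e^{B_j}\le\operatorname{tr}\big(e^{B_{j-1}}(I+\tfrac12N_j)\big)\le\exp\Big(\frac{b^Tu_j}\mu+\frac1{12T}\Big)\operatorname{tr}e^{B_{j-1}}.$$

Thus $\lambda_{\max}(B_T)\le\log n+\gamma+\frac1{12}\le a+\gamma$. Lemma 4 also gives $B_T\succeq-H(\bar u)+\frac12Q$. This proves (13).

Now take the inner product of (13) with $S^{1/2}XS^{1/2}\succ0$. This matrix has trace $g$, and its inner product with $H(\bar u)$ is $-b^T\bar u=-\gamma g/16$. Hence $a+\gamma-\gamma/16\ge0$. □

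## 4. Analysis of the interior-point algorithm for SDO

### 4.1. The dual step

In a dual iteration put

$$z=\alpha x+(0,\bar u),\qquad \pi=1-\sigma-\sigma\eta.$$

By (9) and (13), $z\in K$. The new point $x_{\rm new}=(1,y_{\rm new})$ is

$$x_{\rm new}=\pi x+\frac\sigma\alpha z+\sigma\eta x^0,\qquad \pi\ge\frac q{q+1}. \tag{14}$$

**Lemma 6**
For all parameters $q,\omega\ge1$, every iterate satisfies $x-\frac\eta2x^0\in K$. In particular, all iterates are strictly feasible. If the problem admits the parameter $\nu$, then $x\in\operatorname{int}K'$ and

$$s\ge0,\quad sI+H(u)\succeq0\quad\Longrightarrow\quad2sx+\hat u\in K'. \tag{15}$$

*Proof*
The first claim holds at $x^0$. By (14),

$$x_{\rm new}-\tfrac\eta2x^0=\pi\big(x-\tfrac\eta2x^0\big)+\frac\sigma\alpha z+\frac{\sigma\eta(1-\eta)}2x^0,$$

so it holds throughout. It implies $S(y)\succeq\frac\eta2S^0\succ0$.

Apply (3) to $x-\frac\eta2x^0$, whose first coordinate is at most $1$. Since $\tau=\eta/4$, we get $x-\tau x^0\in K'$, and hence $x\in\operatorname{int}K'$. For every $v\in K$,

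$$v+v_0x=(v+\tau v_0x^0)+v_0(x-\tau x^0)\in K'.$$

Taking $v=sx+\hat u$ and using (9) gives (15). □

The next two lemmas transfer (13) from the given matrices to the unknown barrier.

**Lemma 7**
Let $H_1,\dots,H_T$ be symmetric of order $n$, and let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs. Put $G=\sum_j\epsilon_jH_j$ and $Q=\sum_jH_j^2$. For every $\theta>0$ there is a random variable $\xi\ge0$ with $\mathbb E\,\xi^2\le a^2$ and

$$\xi I+\tfrac12\theta^2Q\pm\theta G\succeq0.$$

*Proof*
For symmetric $A,B$ and a uniform sign $\epsilon$, the Golden–Thompson inequality gives

$$\mathbb E\operatorname{tr}e^{B+\epsilon A-A^2/2}\le\operatorname{tr}\big(e^B\cosh(A)e^{-A^2/2}\big)\le\operatorname{tr}e^B.$$

Applying this once for each sign, we obtain $\mathbb E\operatorname{tr}\exp(\pm\theta G-\frac12\theta^2Q)\le n$.

Let $\xi$ be the maximum of $0$ and the two numbers $\lambda_{\max}(\pm\theta G-\frac12\theta^2Q)$. Then $\mathbb E\,e^\xi\le3n$. The function $\log^2$ is concave on $[e,\infty)$, so Jensen's inequality gives

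$$\mathbb E(1+\xi)^2\le\log^2(3en)\le a^2. \qquad\square$$

For the rest of this section we consider the following condition on the parameters.

**(A)** The problem admits the parameter $\nu\le q$. Moreover, either $\omega\ge\nu$, or $\Phi$ is hyperbolic and $\omega\ge2$.

**Lemma 8**
Assume (A). In a dual iteration, $z\in K'$, and $\zeta:=-\Phi'(x)[z]$ satisfies

$$\zeta\ge\frac1{8a\omega}\sum_{j=1}^T\|H(u_j)\|^2=\frac T{800a\omega}.$$

*Proof*
Put $s=a+\gamma_+=\alpha/2$. By (13), $\frac12Q\preceq sI+H(\bar u)$. Hence $z\in K'$ by (15).

By (5), both points $x\pm\hat u_j/\|\hat u_j\|_x$ lie in $K'\subseteq K$. Thus $\|H(u_j)\|\le\|\hat u_j\|_x$ by (9). With $w=\sum_j\epsilon_ju_j$, it follows that

$$\sum_j\|H(u_j)\|^2\le\sum_j\|\hat u_j\|_x^2=\mathbb E\|\hat w\|_x^2. \tag{16}$$

Fix $\theta>0$, and take $\xi$ from Lemma 7 with $H_j=H(u_j)$. Then

$$(\xi+\theta^2s)I+H(\theta^2\bar u\pm\theta w)\succeq0.$$

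By (15),

$$v_\pm:=2\xi x+\theta^2z\pm\theta\hat w\in K'. \tag{17}$$

The matrices $A_i$ no longer appear in this relation.

*General barrier.* By (4) and (6),

$$2\theta\|\hat w\|_x\le\|v_+\|_x+\|v_-\|_x\le-\Phi'(x)[v_++v_-]=4\xi\nu+2\theta^2\zeta.$$

Taking $L^2$ norms gives $(\mathbb E\|\hat w\|_x^2)^{1/2}\le2a\nu/\theta+\theta\zeta$. The left side does not depend on $\theta$. Taking the infimum over $\theta$, we obtain $\mathbb E\|\hat w\|_x^2\le8a\nu\zeta$.

*Hyperbolic barrier.* By (8) and (17),

$$\theta\chi_i(\hat w)\le\chi_i(2\xi x+\theta^2z)=2\xi+\theta^2\chi_i(z),$$

and $\chi_i(z)\ge0$. We take $L^2$ norms as before, but now choose $\theta$ separately for each $i$. This gives $\mathbb E\big[(\chi_i(\hat w)_+)^2\big]\le8a\chi_i(z)$. The vectors $\hat w$ and $-\hat w$ have the same distribution, so (7) yields

$$\mathbb E\|\hat w\|_x^2=2\sum_i\mathbb E\big[(\chi_i(\hat w)_+)^2\big]\le16a\zeta.$$

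In both cases $\mathbb E\|\hat w\|_x^2\le8a\omega\zeta$. The lemma follows from (16) and $\|H(u_j)\|=\frac1{10}$. □

### 4.2. Decrease of the potential

Put $\rho=256/\sigma=512(q+1)$ and

$$\Gamma=\Phi(x)+\rho\log g,\qquad g=\operatorname{tr}(XS(y)).$$

The algorithm never evaluates $\Gamma$.

**Lemma 9**
Under (A), every outer iteration decreases $\Gamma$ by at least $1$.

*Proof*
A primal iteration leaves $x$ unchanged and at least halves $g$. It therefore decreases $\Gamma$ by at least $\rho\log2>1$.

Consider a dual iteration. By (14), (4) and Lemma 1,

$$\Phi(x_{\rm new})\le\Phi\Big(x+\frac{\sigma}{\pi\alpha}z\Big)-\nu\log\pi\le\Phi(x)-\log\Big(1+\frac{\sigma\zeta}\alpha\Big)+1.$$

Here we used $-\nu\log\pi\le q\log(1+1/q)\le1$.

Weak duality gives $b^T(y-y^0)\le g_0$. Also $\eta g_0=\varepsilon/256<g/256$. Hence

$$g_{\rm new}=g-\frac{\sigma\mu\gamma}\alpha+\sigma\eta\,b^T(y-y^0)\le g\Big[1+\frac\sigma{256}\Big(1-\frac{16\gamma}\alpha\Big)\Big].$$

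Combining the two estimates, we find

$$\Gamma_{\rm new}-\Gamma\le2-\frac{16\gamma}\alpha-\log\Big(1+\frac{\sigma\zeta}\alpha\Big). \tag{18}$$

If $\gamma\ge a$, then $\gamma/\alpha\ge\frac14$, and the right side of (18) is at most $-2$.

If $\gamma<a$, then $\alpha\le4a$, and Lemma 5 gives $-\gamma/\alpha\le\frac8{15}$. Since $\sigma\ge1/(4q)$, Lemma 8 gives

$$\frac{\sigma\zeta}\alpha\ge\frac{T}{12800\,q\omega a^2}\ge e^{12}.$$

The right side of (18) is then at most $2+\frac{128}{15}-12<-1$. □

**Lemma 10**
Assume (A), and let $\Gamma_0$ be the initial value of $\Gamma$. As long as $g>\varepsilon$,

$$\Gamma\ge\Gamma_0-\rho\log\frac{g_0}\varepsilon-q\log(4\kappa).$$

*Proof*
Weak duality for the pair $(X,y^0)$ gives $b^T(y^0-y)\le g$. Thus $\operatorname{tr}(X^0S(y))\le g_0+g$. Since $X^0\succeq(g_0/\kappa)(S^0)^{-1}$, it follows that

$$S(y)\preceq RS^0,\qquad R=\kappa\Big(1+\frac g{g_0}\Big)\ge1.$$

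So $Rx^0-x\in K$, and (3) gives $2Rx^0-x\in K'$. By Lemma 1 and (4),
$$\Phi(x)\ge\Phi(2Rx^0)\ge\Phi(x^0)-q\log(2R).$$
Therefore

$$\Gamma-\Gamma_0\ge\rho\log\frac g{g_0}-q\log\Big(2\kappa\Big(1+\frac g{g_0}\Big)\Big).$$

If $g\le g_0$, the claim follows from $g>\varepsilon$. If $g>g_0$, the right side is at least $-q\log(4\kappa)$, because $\rho\ge q$. □

### 4.3. Iteration complexity

Put

$$N_q=1+\Big\lfloor\rho\log\frac{g_0}\varepsilon+q\log(4\kappa)\Big\rfloor=\mathcal O(qL).$$

**Theorem 1**
Under (A), Algorithm 2 stops after at most $N_q$ outer iterations. It returns a strictly feasible pair $(X,y)$ with $\operatorname{tr}(XS(y))\le\varepsilon$.

*Proof*
Feasibility follows from Lemmas 3 and 6. If $g>\varepsilon$ held after $N_q$ outer iterations, Lemma 9 would give $\Gamma\le\Gamma_0-N_q$. This contradicts Lemma 10. □

Feasibility does not depend on (A), and the duality gap is computable. A wrong choice of parameters is therefore detected, and we can search for them.

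**Algorithm 3.** For $t=0,1,2,\dots$, run Algorithm 2 from $(X^0,y^0)$ twice: once with $(q,\omega)=(4^t,4^t)$, and once with $(q,\omega)=(8^t,2)$. Abandon each run after $N_q$ outer iterations. Stop as soon as a run reaches gap at most $\varepsilon$.

**Theorem 2**
Let $(X^0,y^0)$ be strictly feasible and $0<\varepsilon\le g_0$. Algorithm 3 always returns a strictly feasible pair with duality gap at most $\varepsilon$. If the problem admits the parameter $\nu$ in the sense of Definition 1, it solves

$$\mathcal O\big(\nu^3L\log^3n\big)$$

Newton systems. If the barrier is hyperbolic, it solves

$$\mathcal O\big(\nu^2L\log^3n\big)$$

Newton systems. The implied constants are absolute.

*Proof*
By Lemma 3, one run solves at most $N_qT\big(2+\log_{3/2}(2nT)\big)$ systems. Both runs of stage $t$ have $q^2\omega\le2\cd64^t$. Hence stage $t$ solves

$$\mathcal O\big(64^tL\log^2n\,(t+\log n)\big)$$

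systems. By Theorem 1, the algorithm stops once $4^t\ge\nu$. In the hyperbolic case it stops once $8^t\ge\nu$. Since the hyperbolic parameter $n+1$ is always admitted, it stops at some $t=\mathcal O(\log n)$. Summing the geometric series gives both bounds. □

**Remark 1**
The feasible set of $(P)$ can also be parametrized in the form $(D)$. So a barrier with a small parameter for either feasible set suffices, if the method is run on both forms alternately. Alternating it with a standard IPM also retains that method's worst-case bound, up to a constant factor.

## 5. Applications and examples

We report no numerical experiments, since the constants are too large for the algorithm to be practical as stated. Instead we describe classes of problems to which Theorem 2 applies.

**Corollary 1** (unknown descriptions)
Let $\mathcal F'$ satisfy (2).

(a) If $\mathcal F'$ is described by some strictly feasible linear matrix inequality of order $k$, then Algorithm 3 solves $\mathcal O(k^2L\log^3n)$ Newton systems.

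(b) If $\mathcal F'$ is a linear projection of a bounded set with such a description, then it solves $\mathcal O(k^3L\log^3n)$ Newton systems.

*Proof*
In case (a), let $\mathcal S'(v)$ be the homogenized pencil. Then $v_0\det\mathcal S'(v)$ is hyperbolic of degree $k+1$, with closed hyperbolicity cone $K'$. In case (b), minimizing the logarithmic barrier of the bounded set over the fibres of the projection gives a $k$-self-concordant barrier for $\mathcal F'$ [19, Section 5.1]. Apply Theorem 2. □

For hidden symmetry, $\mathcal F$ itself need not have a barrier with a small parameter. We use the Jordan-algebraic notion of symmetry of Permenter and Parrilo [23]. Let $\mathcal A$ be the span of the $A_i$.

**Corollary 2** (hidden symmetry)
Let $\mathcal J$ be a linear space of symmetric matrices that contains $I$, $X^0$ and $S^0$, is closed under squaring, and is mapped into itself by the orthogonal projection onto $\mathcal A$. Let $k$ be the largest number of distinct eigenvalues of a matrix in $\mathcal J$. Then Algorithm 3, applied to the unreduced problem, solves $\mathcal O(k^2L\log^3n)$ Newton systems.

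*Proof*
The space $\mathcal J$ is a Euclidean Jordan algebra of rank $k$ [10]. It is closed under spectral functions and under the triple product $M_1M_2M_3+M_3M_2M_1$. The projections onto $\mathcal A$ and $\mathcal J$ commute, so

$$\mathcal A=(\mathcal A\cap\mathcal J)\oplus(\mathcal A\cap\mathcal J^\perp).$$

We show by induction that all matrices generated by the algorithm lie in $\mathcal J$. Suppose that $S,V,W\in\mathcal J$. Then $S'=S(y+u)$ and the matrix $Y$ of Section 2.2 lie in $\mathcal J$. The solution of (10), written as $\Delta=\sum_id_iA_i$, is the minimizer over $\mathcal A$ of

$$\operatorname{tr}\big((Y-X^0/\mu)\Delta\big)+\operatorname{tr}\big(Y\Delta S'^{-1}\Delta\big).$$

The self-adjoint map $\Delta\mapsto Y\Delta S'^{-1}+S'^{-1}\Delta Y$ preserves $\mathcal J$, and hence also $\mathcal J^\perp$. The quadratic function therefore splits along the decomposition of $\mathcal A$. Its linear part vanishes on $\mathcal J^\perp$, so $\Delta\in\mathcal A\cap\mathcal J$. All other updates use sums, triple products and spectral functions. This completes the induction.

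The generated matrices depend on the data only through $\mathcal A$, $X^0$ and $S^0$. By the above, they do not change when $\mathcal A$ is replaced by $\mathcal A\cap\mathcal J$. For this restricted problem, $K$ is the closed hyperbolicity cone of $v_0\det_{\mathcal J}\mathcal S(v)$, where $\det_{\mathcal J}$ is the determinant of the Jordan algebra. This polynomial has degree $k+1$, so Theorem 2 applies. □

**Problem 1** (replicated data)
In Problem 3 of [6] we have $n=2m$, $S^0=I$ and $A_i=e_ie_i^T+e_{i+m}e_{i+m}^T$. We read the starting point there as $X^0=\operatorname{diag}(1.5I_m,0.5I_m)$. The matrices $\operatorname{diag}(sI_m,s'I_m)$ form a space $\mathcal J$ with $k=2$, so Corollary 2 gives $\mathcal O(L\log^3n)$ systems. More generally, if a group of orthogonal matrices preserves $\mathcal A$, $X^0$ and $S^0$ under conjugation, one may take for $\mathcal J$ the symmetric matrices that commute with the group.

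**Problem 2** (no symmetry assumed)
Let $\mathcal F$ be an intersection of $k$ ellipsoids in $\mathbb R^m$, presented by an arbitrary strictly feasible linear matrix inequality. The presentation may contain any number of redundant blocks, mixed by any congruence. The product of $v_0$ and the $k$ homogenized quadratics is hyperbolic of degree $2k+1$. The bound is therefore $\mathcal O(k^2L\log^3n)$ for every $m$, whereas the general bounds grow like $\sqrt n$ or $\sqrt m$.

For fixed $\varepsilon$ and $g_0$, the same bound holds for all sufficiently small perturbations of the data. Indeed, the gauge of a bounded $\mathcal F$ about $y^0$ depends continuously on the data, so (2) holds with a slightly shrunken copy of the unperturbed set.

**Problem 3** (a small lift)
Let
$$\mathcal F=\Big\{y:\sum_{j=1}^k\|P_jy-c_j\|_2\le1\Big\},$$
with nonsingular $m\times m$ matrices $P_j$ and nonempty interior. As for the $k$-ellipse in [20], a Kronecker sum describes this set by a linear matrix inequality of order $n=(m+1)^k$. It is also the projection of a bounded set given by $k$ second-order cone constraints and one linear constraint. Hence $\nu=\mathcal O(k)$. Algorithm 3 needs $\mathcal O(k^3L\log^3n)$ systems, although it never sees the lift.

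## 6. Conclusions and proposals for further research

Given a strictly feasible starting pair, the number of Newton systems needed for SDO is polynomial in $\log n$, in $L$, and in the parameter of the best barrier of the feasible set. The description of the set enters the bound only through logarithmic factors. One deterministic algorithm achieves this for redundant descriptions, for sets with small lifts, and for problems with hidden symmetry.

The bounds do not match the $\mathcal O(\sqrt\nu\,L)$ iterations available when the barrier is known and can be evaluated, or when the symmetry is removed explicitly. We do not know the optimal exponent of $\nu$. One loss in the proof comes from resetting the weight in every outer iteration, and carrying it over might save a factor $\nu$. The alternative between progress and a change of scaling also resembles the rescaled perceptron method [9], whose refinements may be useful here. A finite-precision analysis and a version with practical constants remain open.
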